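\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\title{\textbf{Weak Convergence of Generalized p-Laplacian Regularized
Framelet GCNs: A Proof without Lipschitz Estimates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the weak convergence theorem of Shi, Shao,
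Guo, Zhao and Gao for the p-Laplacian regularized framelet network (pL-UFG).
The theorem states that, for a suitable fidelity parameter $\mu$, a message
passing step does not increase the objective. We observe that the step always
lands within $O(1/\mu)$ of the framelet output, which reduces the theorem to
two elementary limits. The proof uses neither convexity of the penalty nor any
estimate on how the edge weights vary. As a supplement, we show that for the
penalties used in the model, one value of $\mu$ serves for all iterations.
\end{abstract}

\section{Introduction}

Many graph neural networks (GNNs) propagate features by taking steps on an
objective that balances smoothness over the graph against fidelity to an input
signal. Building on the discrete regularization framework of \cite{zhou},
Fu, Zhao and Bian \cite{fu} derived such a propagation from the graph
p-Laplacian. Shao et al.\ \cite{shao} added a general penalty $\phi$ and took
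the input signal from a graph framelet, obtaining the pL-UFG model. The main
theorem of Shi et al.\ \cite[Theorem 1]{shi}, called weak convergence there,
asserts that the pL-UFG iteration does not increase its objective for some
fidelity parameter $\mu>0$, which depends on the input and on $p$ and is
updated at each iteration. The case $\phi(\xi)=\xi^p$ appeared earlier as
\cite[Theorem 2]{fu}.

Both papers read the update as a scaled gradient step and apply Taylor's
theorem. To control the remainder, \cite{shi} perturbs one row of the feature
matrix, follows the perturbation through every coefficient of the iteration,
and derives a Lipschitz bound for the partial gradient. This route is long and
also delicate. The function $\|\mathbf x\|^{p-2}$ is not Lipschitz near the
origin when $p<3$ and $p\ne2$, and the update moves all rows at once. Another
route, quadratic majorization, was used for closely related GNNs in
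\cite{yang,hou}. It needs a regularizer that is concave in the squared edge
differences, which excludes $\phi(\xi)=\xi^p$ with $p>2$.

Our approach is to measure the new iterate from the framelet output rather than
from the old iterate. The contributions are the following.
\begin{itemize}
\item We prove the weak convergence theorem for every $p>0$, every
differentiable penalty and every sufficiently large $\mu$. The edge weights are
evaluated at a single point, so no perturbation bound or majorizer is needed.
The entire proof consists of Lemma \ref{lem:gradient}, which is the chain rule,
and the few lines below Theorem \ref{thm:main}.
\item We show separately that $\mu$ can be held fixed throughout the iteration,
under conditions that cover the penalties listed in \cite{shi}.
\end{itemize}
Section \ref{sec:prelim} sets up the model. Section \ref{sec:theory} contains
the analysis, with the main proof in Section \ref{sec:convergence} and the
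supplement on fixed $\mu$ in Section \ref{sec:fixed}. Section
\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

Table \ref{tab:notations} collects the symbols introduced in this section.

\begin{table}[ht]
\centering
\caption{Notations}\label{tab:notations}
\begin{tabular}{cl}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\bY$ & Framelet output, fixed during the iteration\\
$\bF^{(k)}$ & Node features after $k$ steps\\
$\nabla_{ij}\bF$, $\xi_i$ & Gradient on an edge, and its $p$-norm around a node\\
$\cS$, $\cL_\mu$ & Regularizer and objective\\
$\bM$, $\bB$, $\bQ$ & Edge weights, their normalization, and the associated
diagonal matrix\\ \hline
\end{tabular}
\end{table}

\paragraph{Graph and Graph Framelet.}
Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be an undirected graph on $N$
nodes, with weights $w_{ij}=w_{ji}>0$ on its edges and degrees
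$d_i=\sum_{j\sim i}w_{ij}>0$. Put $\bD=\mathrm{diag}(d_i)$. A feature matrix
$\bF\in\mathbb R^{N\times c}$ has rows $\mathbf f_i$. Norms and inner products
are Euclidean (Frobenius for matrices), and $\partial$ denotes the ordinary
gradient. In pL-UFG, a framelet convolution turns the node features $\mathbf X$
into $\bY=\mathcal W^\top\mathrm{diag}(\theta)\mathcal W\mathbf X$. We never use
this form, so $\bY$ may be any matrix in $\mathbb R^{N\times c}$.

\paragraph{Generalized p-Laplacian Regularization.}
The regularizer is built from the discrete gradient of Zhou and Sch\"olkopf.

\begin{defn}[Graph Gradient \cite{zhou,shao}]
For $p>0$, the edge gradients of $\bF$ and their size at node $i$ are
\[
\nabla_{ij}\bF=\sqrt{w_{ij}}\Big(\frac{\mathbf f_j}{\sqrt{d_j}}
-\frac{\mathbf f_i}{\sqrt{d_i}}\Big)\quad(j\sim i),\qquad
\xi_i=\xi_i(\bF)=\Big(\sum_{j\sim i}\|\nabla_{ij}\bF\|^p\Big)^{1/p}.
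\]
\end{defn}

Let the penalty $\phi$ be continuous on $[0,\infty)$ and differentiable on
$(0,\infty)$. The objective of \cite{shao}, written $\cL_p^\phi$ in \cite{shi},
is
\begin{equation}\label{eq:objective}
\cL_\mu(\bF)=\cS(\bF)+\mu\|\bF-\bY\|^2,\qquad
\cS(\bF)=\frac12\sum_i\phi(\xi_i).
\end{equation}

\paragraph{The pL-UFG Iteration.}
Write $\kappa(\xi)=\phi'(\xi)/\xi^{p-1}$. Given $\bF$, set $M_{ij}=0$ off the
edges, and
\begin{equation}\label{eq:weights}
M_{ij}=w_{ij}\|\nabla_{ij}\bF\|^{p-2}\,\frac{\kappa(\xi_i)+\kappa(\xi_j)}2,
\qquad \bB=\bD^{-1/2}\bM\bD^{-1/2},\qquad
\bQ=\mathrm{diag}\Big(\sum_{j\sim i}\frac{M_{ij}}{d_i}\Big).
\end{equation}
With these matrices evaluated at $\bF^{(k)}$, the iteration is
\begin{equation}\label{eq:iteration}
\bF^{(k+1)}=(\bQ+2\mu\bI)^{-1}\big(\bB\bF^{(k)}+2\mu\bY\big).
\end{equation}
This is the scheme of \cite{shao,shi}, whose coefficients are
$\boldsymbol\alpha=(\bQ+2\mu\bI)^{-1}$ and
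$\boldsymbol\beta=2\mu\boldsymbol\alpha$. The initial values suggested in
\cite{shi} are $\bF^{(0)}=\mathbf 0$ and $\bF^{(0)}=\bY$.

For $p=2$ we read $\|\nabla_{ij}\bF\|^{p-2}$ as $1$. If $\kappa$ is bounded near
$0$, as it is in the setting of \cite{shi}, then $\kappa(0)$ means its limit
there, or $0$ if there is no limit. Any statement about a step presupposes that
the step is defined, and we give this condition a name.

\begin{defn}[Admissible Features]
We call $\bF$ \emph{admissible} if every factor in \eqref{eq:weights} is
defined. That is, no $\nabla_{ij}\bF$ vanishes if $p<2$, and no $\xi_i$ vanishes
if $\kappa$ is unbounded near $0$.
\end{defn}

\section{Theoretical Analysis of the Iteration}\label{sec:theory}

We begin with the gradient of the regularizer. This is the computation from
which \cite{shao} obtains the iteration, and we include it for completeness.

\begin{lem}[Gradient]\label{lem:gradient}
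At an admissible $\bF$, the function $\cS$ is differentiable and
$\partial\cS(\bF)=(\bQ-\bB)\bF$.
\end{lem}

\begin{proof}
If $\xi_i>0$, the chain rule shows that $\phi(\xi_i)$ has differential
\[
\bH\longmapsto\kappa(\xi_i)\sum_{j\sim i}\|\nabla_{ij}\bF\|^{p-2}
\langle\nabla_{ij}\bF,\nabla_{ij}\bH\rangle .
\]
If $\xi_i=0$, then $p\ge2$ and $\kappa$ is bounded near $0$. The mean value
theorem gives $\phi(\xi_i(\bF+\bH))-\phi(0)=O(\|\bH\|^p)$, so the differential
is zero and the formula still holds. Half the sum over $i$ is
\[
\sum_{\{i,j\}\in\mathcal E}M_{ij}\Big\langle
\frac{\mathbf f_i}{\sqrt{d_i}}-\frac{\mathbf f_j}{\sqrt{d_j}},
\frac{\mathbf h_i}{\sqrt{d_i}}-\frac{\mathbf h_j}{\sqrt{d_j}}\Big\rangle
=\langle(\bQ-\bB)\bF,\bH\rangle.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}\label{sec:convergence}

\begin{thm}[Weak Convergence of pL-UFG]\label{thm:main}
Let $\bF^{(k)}$ be admissible. There is $\mu_k>0$, depending only on
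$\mathcal G$, $\bY$, $p$, $\phi$ and $\bF^{(k)}$, such that for every
$\mu\ge\mu_k$ the update \eqref{eq:iteration} satisfies
\begin{equation}\label{eq:descent}
\cL_\mu(\bF^{(k+1)})\le\cL_\mu(\bF^{(k)}).
\end{equation}
The inequality is strict unless $\bF^{(k+1)}=\bF^{(k)}$.
\end{thm}

\begin{proof}
Fix $\bF=\bF^{(k)}$, write $\bF^+=\bF^{(k+1)}$, and let $\mu\to\infty$. The
matrices $\bQ$, $\bB$ and $\bZ:=\bB\bF-\bQ\bY$ do not involve $\mu$. Subtracting
$\bY$ from \eqref{eq:iteration} gives
\begin{equation}\label{eq:key}
\bF^+-\bY=(\bQ+2\mu\bI)^{-1}\bZ=\frac{\bZ}{2\mu}+O(\mu^{-2}).
\end{equation}

If $\bF\ne\bY$, then $\cL_\mu(\bF)\to\infty$, whereas
$\cL_\mu(\bF^+)\to\cS(\bY)$ by \eqref{eq:key} and the continuity of $\cS$.

If $\bF=\bY$, then $\bZ=-\partial\cS(\bY)$ by Lemma \ref{lem:gradient}. When
$\bZ=\mathbf 0$, we have $\bF^+=\bF$. Otherwise \eqref{eq:key} and the
definition of the derivative give
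\[
\mu\big(\cL_\mu(\bF^+)-\cL_\mu(\bF)\big)
=\mu\big(\cS(\bF^+)-\cS(\bY)\big)+\mu^2\|\bF^+-\bY\|^2
\longrightarrow-\tfrac12\|\bZ\|^2+\tfrac14\|\bZ\|^2<0.\qedhere
\]
\end{proof}

Apply Theorem \ref{thm:main} for $k=0,1,\dots$ in turn, taking for $\mu$, say,
the least integer that can serve as $\mu_k$. For a given model and initial
value, this produces at each iteration a positive $\mu$ that is determined by
$(\mathcal G,\mathbf X)$ and $p$ and satisfies \eqref{eq:descent}. This is the
statement of \cite[Theorem 1]{shi}. Nothing in the rest of the paper is needed
for it.

\begin{rem}[Vanishing Edge Gradients]
For $p<2$, one can extend the iteration to inadmissible features by setting
$M_{ij}=0$ when $\nabla_{ij}\bF=\mathbf 0$, as in \cite{fu}. Suppose that
$1<p<2$ and that $\kappa$ is bounded near $0$. Since
$\|\mathbf x\|^p=o(\|\mathbf x\|)$ at the origin, the proof of Lemma
\ref{lem:gradient} still applies, with the vanishing edges contributing zero.
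Theorem \ref{thm:main} therefore holds for this extension as well.

For $p=1$ the extension fails. Take $\phi(\xi)=\xi$, the unweighted path on four
nodes, and $\bF^{(0)}=\bY=\bD^{1/2}(0,0,1,1)^\top$. The step moves the two inner
nodes and fixes the two ends. The triangle inequality gives
$\cS(\bF^{(1)})\ge1=\cS(\bY)$, so $\cL_\mu$ increases for every $\mu>0$.
\end{rem}

\subsection{Descent with a Fixed Parameter}\label{sec:fixed}

In the experiments of \cite{shi}, $\mu$ is chosen once, so it is natural to ask
for a threshold independent of $k$. We obtain one by combining \eqref{eq:key}
with standard tools. Cases (a) and (b) below use a quadratic Taylor bound, as
\cite{fu,shi} do. Case (c) uses half-quadratic majorization \cite{geman}. It
carries over to node penalties the descent result of Hou et al.\
\cite[Theorem 2]{hou} for penalties on single edges.

\begin{prop}[One Parameter for All Iterations]\label{prop:fixed}
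Let $\phi$ be nondecreasing and $\bF^{(0)}$ admissible. Assume one of the
following:
\begin{itemize}
\item[(a)] $\phi\in C^2(0,\infty)$ and no edge gradient of $\bY$ vanishes;
\item[(b)] $p\ge2$, $\phi\in C^2[0,\infty)$ and $\kappa$ is bounded near $0$;
\item[(c)] $p<2$ and $t\mapsto\phi(\sqrt t)$ is concave.
\end{itemize}
In cases (a) and (b), for every sufficiently large fixed $\mu$, all iterates are
admissible and \eqref{eq:descent} holds for all $k$. In case (c),
\eqref{eq:descent} holds for every $\mu>0$ and every admissible $\bF^{(k)}$.
\end{prop}

\begin{proof}
Since $\phi'\ge0$, the entries of $\bM$ and $\bQ$ are nonnegative. Consider a
step from $\bF$ to $\bF+\bH$, and put
$R=\cS(\bF+\bH)-\cS(\bF)-\langle\partial\cS(\bF),\bH\rangle$. Lemma
\ref{lem:gradient} and \eqref{eq:iteration} give
$\partial\cL_\mu(\bF)=-(\bQ+2\mu\bI)\bH$, whence
\begin{equation}\label{eq:identity}
\cL_\mu(\bF+\bH)-\cL_\mu(\bF)=R-\langle\bQ\bH,\bH\rangle-\mu\|\bH\|^2.
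\end{equation}

\emph{Cases (a) and (b).} There is a closed ball about $\bY$, of radius
$\rho>0$, that consists of admissible points and on which $\bM$ is bounded and
$\partial\cS$ is Lipschitz. In case (a), take a ball on which no edge gradient
vanishes. In case (b) any ball works, and only the Lipschitz property needs
comment. The norm $n(\mathbf x)=(\sum_j\|\mathbf x_j\|^p)^{1/p}$ is $C^2$ off
the origin, with $\partial n=O(1)$ and $\partial^2n=O(1/n)$ by homogeneity.
Since $\phi'(\xi)=O(\xi)$ near $0$, the gradient of $\phi\circ n$ tends to zero
at the origin. Its Hessian
$\phi''(n)\,\partial n\,\partial n^\top+\phi'(n)\,\partial^2n$ is bounded on
each punctured ball. Thus $\phi\circ n$ has a Lipschitz gradient on balls, and
so does $\cS$.

Let $K$ be a Lipschitz constant of $\partial\cS$ on our ball, and let $A$ bound
$\|\bB\bF-\bQ\bY\|$ on the ball and at $\bF^{(0)}$. If $2\mu\ge A/\rho$, the
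first equality in \eqref{eq:key} shows by induction that
$\bF^{(1)},\bF^{(2)},\dots$ lie in the ball. There $R\le\frac K2\|\bH\|^2$, so
\eqref{eq:identity} gives \eqref{eq:descent} for all $k\ge1$ once also
$2\mu\ge K$. Theorem \ref{thm:main} covers $k=0$.

\emph{Case (c).} Put $u_{ij}=\|\nabla_{ij}\bF\|^2$. Since $p<2$, the function
$\xi_i^2=(\sum_{j\sim i}u_{ij}^{p/2})^{2/p}$ is concave in these nonnegative
variables, by the reverse Minkowski inequality. As $\phi(\sqrt t)$ is concave
and nondecreasing, $\cS$ is concave in them too. At an admissible $\bF$ its
partial derivative for the edge $\{i,j\}$ is $M_{ij}/(2w_{ij})$. The step
changes $u_{ij}$ by
$2\langle\nabla_{ij}\bF,\nabla_{ij}\bH\rangle+\|\nabla_{ij}\bH\|^2$, so the
tangent plane inequality yields
\[
R\le\sum_{\{i,j\}\in\mathcal E}\frac{M_{ij}}2
\Big\|\frac{\mathbf h_i}{\sqrt{d_i}}-\frac{\mathbf h_j}{\sqrt{d_j}}\Big\|^2
\le\sum_{\{i,j\}\in\mathcal E}M_{ij}
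\Big(\frac{\|\mathbf h_i\|^2}{d_i}+\frac{\|\mathbf h_j\|^2}{d_j}\Big)
=\langle\bQ\bH,\bH\rangle .
\]
Now \eqref{eq:identity} gives \eqref{eq:descent}.
\end{proof}

\begin{rem}[Penalties Used in pL-UFG]
The penalties listed in \cite{shi} are
\[
\xi^p,\qquad \xi^2,\qquad \xi,\qquad \sqrt{\xi^2+\epsilon^2}-\epsilon,\qquad
r^2\log(1+\xi^2/r^2).
\]
For $p<2$, all five satisfy (c). For $p\ge2$, each satisfies (b) whenever it
obeys the bound $\kappa\le C$ assumed in \cite{shi}. For these penalties,
therefore, a single $\mu$ works at every step for which the iteration is
defined, whatever $\bY$ and the admissible initial value may be.
\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}

Weak convergence of pL-UFG follows from the identity \eqref{eq:key}. Away from
the framelet output, a step with large $\mu$ replaces a large objective value by
a bounded one. At the framelet output, it is to first order a short gradient
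step. Like the theorem of \cite{shi}, Theorem \ref{thm:main} concerns objective
values and does not assert that the features converge. Its threshold is not
explicit, and we have shown that it can be made independent of the iteration
only under the conditions of Proposition \ref{prop:fixed}. Finding the sharp
threshold for $p>2$ is a natural next question.

\end{document}
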